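# The Sharp Iteration Exponent of the Qin–Cho–Kang Hybrid Projection Algorithm in Euclidean Spaces of Every Dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the worst-case number of steps which the hybrid projection algorithm of Qin, Cho and Kang needs to reach a residual below $\varepsilon$ in the Euclidean space $\mathbb R^d$. For fixed $d\ge 2$ and a starting point within distance one of the solution set, this number is $\varepsilon^{-q_d+o(1)}$, where $q_d=2-2^{-k}$ if $d=2k+2$ and $q_d=2-\frac23\,2^{-k}$ if $d=2k+3$. The upper bound comes from an estimate for arbitrary decreasing sequences of closed convex sets. The examples giving the lower bound depend on $\varepsilon$, and each uses one convex gradient and one smooth quasi-nonexpansive mapping.

**Key words:** Hybrid projection algorithm; Iteration complexity; Lower bound; Quasi-$\phi$-nonexpansive mapping; John ellipsoid.

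## 1 Introduction and Preliminaries

Let $E$ be a 2-uniformly convex and uniformly smooth real Banach space with duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C\subset E$, the minimizer of $\phi(\cdot,x)$ on $C$ is written $\Pi_Cx$. In a Hilbert space, $\phi(x,y)=\|x-y\|^2$ and $\Pi_C$ is the metric projection $P_C$.

A mapping $T:C\to C$ with a nonempty fixed point set $F(T)$ is *quasi-$\phi$-nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ whenever $x\in C$ and $p\in F(T)$. It is *closed* if its graph is closed. An operator $A:C\to E^*$ is *$\alpha$-inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.

Bifunctions $f:C\times C\to\mathbb R$ are assumed to satisfy conditions (A1)–(A4) of [13]. That is, $f$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. We write
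$$VI(C,A)=\{p\in C:\langle y-p,Ap\rangle\ge0\ \ \forall y\in C\},\qquad EP(f)=\{p\in C:f(p,y)\ge0\ \ \forall y\in C\}.$$

The idea of projecting one fixed starting point onto outer approximations of a solution set goes back to Haugazeau [8]. In 2008, Takahashi, Takeuchi and Kubota [14] studied the version in which these approximations decrease. Bauschke, Chen and Wang [5] later treated it without demiclosedness. Building on Zegeye and Shahzad [16], Qin, Cho and Kang [13] added three inequalities at each step:
$$
\begin{cases}
x_0\in E,\quad C_1=C,\quad x_1=\Pi_{C_1}x_0,\\
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\quad z_n=Ty_n,\\
u_n\in C,\quad f(u_n,y)+\frac1{r_n}\langle y-u_n,Ju_n-Jz_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\phi(v,z_n)\le\phi(v,y_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{cases}\tag{1.1}
$$
In Hilbert spaces their result reads as follows.

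**Theorem 1.** [13] *Let $A$ be $\alpha$-inverse-strongly monotone, with $\|Ax\|\le\|Ax-Ap\|$ for $x\in C$ and $p\in VI(C,A)$. Let $T$ be closed and quasi-$\phi$-nonexpansive, and let $\Omega=F(T)\cap EP(f)\cap VI(C,A)\neq\emptyset$. If $0<\beta\le\lambda_n\le\alpha/2$ and $r_n\ge a>0$, then the sets $C_n$ are closed, convex and contain $\Omega$, and $x_n\to P_\Omega x_0$.*

We ask how fast the three problems are solved. Define the *residual*
$$e_n=\max\{\|x_n-y_n\|,\ \|y_n-z_n\|,\ \|z_n-u_n\|\}.$$
Consider all data in the Euclidean space $\mathbb R^d$ that satisfy the hypotheses of Theorem 1 and $\operatorname{dist}(x_0,\Omega)\le1$. Let $N_d(\varepsilon)$ be the supremum, over these data, of the number of steps preceding the first $n$ with $e_n<\varepsilon$.

Summing inequality (2.8) of [13] gives $N_d(\varepsilon)=O(\varepsilon^{-2})$. Dimension-free arguments of this kind are familiar from level methods [10]. We know of no published bound with a smaller exponent for $d\ge3$.

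In this paper, we find the correct exponent for every $d\ge2$. Put
$$
\gamma_d=\begin{cases}2^k,& d=2k+2,\\ \frac32\,2^k,& d=2k+3,\end{cases}\qquad q_d=2-\frac1{\gamma_d}.
$$
We prove that $N_d(\varepsilon)=\varepsilon^{-q_d+o(1)}$ as $\varepsilon\to0$ with $d$ fixed. The first exponents are:

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $q_d$ | $1$ | $4/3$ | $3/2$ | $5/3$ | $7/4$ | $11/6$ | $15/8$ |

For the upper bound we attach ellipsoids to groups of iterates on several time scales. The grouping is modelled on cap coverings and Macbeath regions [2, 4]. The packing argument uses Minty's parametrization [11], in the spirit of Dudley [6]. For the lower bound we order points on translated paraboloids by Morton's Z-order [12]. In odd dimensions this ordering resembles the recursive traversals of [7].

We need some notation and five lemmas. The Euclidean norm and unit ball of $\mathbb R^d$ are $|\cdot|$ and $B$. Ellipsoids are nondegenerate and centred at $0$. An ellipsoid $\mathcal E$ is the unit ball of a norm $\|\cdot\|_{\mathcal E}$. Its polar $\mathcal E^\circ$ is the unit ball of the dual norm $\|a\|^*_{\mathcal E}=\langle P_{\mathcal E}a,a\rangle^{1/2}$, where $P_{\mathcal E}$ is a positive definite matrix. The semi-axes of $\mathcal E$ are $w_1(\mathcal E)\le\dots\le w_d(\mathcal E)$, and $|\mathcal E|$ is their product.

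**Lemma 1.** [1, 15] *We have $\langle y-\Pi_Cx,J\Pi_Cx-Jx\rangle\ge0$ for $x\in E$ and $y\in C$. Moreover, there is $c_E>0$ such that $\phi(x,y)\ge c_E\|x-y\|^2$ for all $x,y\in E$.*

**Lemma 2.** [9] *For every compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, there are a point $c$ and an ellipsoid $\mathcal D$ such that $c+\mathcal D\subset\Theta\subset c+d\,\mathcal D$.*

**Lemma 3.** [3] *If a convex function on $\mathbb R^d$ has a 1-Lipschitz gradient, then this gradient is 1-inverse-strongly monotone.*

**Lemma 4.** *Let $\mathcal E,\mathcal E'$ be ellipsoids, let $H,\rho>0$, and let $Q$ be a symmetric positive definite matrix.*

(a) *If $\mathcal E'\subset c(\mathcal E+sB)$, then $w_i(\mathcal E')\le c(w_i(\mathcal E)+s)$ for all $i$.*

(b) *Up to factors depending only on $d$, the volume of $H\mathcal E+Q\mathcal E^\circ$ equals $\det(HP_{\mathcal E}+Q)/|\mathcal E|$.*

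(c) *Up to such a factor, the volume of $(H\mathcal E\cap\rho B)+\rho\mathcal E^\circ$ is at least*
$$\prod_i\max\{\min(Hw_i(\mathcal E),\rho),\ \rho/w_i(\mathcal E)\}.$$

*Proof.* Part (a) follows from the minimax formula
$$w_i(\mathcal E)=\min_{\dim V=i}\ \max_{a\in V,\,|a|=1}\|a\|^*_{\mathcal E}.$$
In (b), the set equals $Q^{1/2}(H\mathcal F+\mathcal F^\circ)$ with $\mathcal F=Q^{-1/2}\mathcal E$. Its volume is therefore comparable to $\det Q^{1/2}\prod_i(Hw_i(\mathcal F)+1/w_i(\mathcal F))$, which is the stated quotient. In (c), the set contains the cross-polytope with the stated half-lengths along the axes of $\mathcal E$. □

**Lemma 5.** *Let $F$ be a nonempty compact convex set, and suppose that $\|y-v\|_{\mathcal E}\ge H>0$ for all $y\in F$. Put*
$$\Theta=\{a\in\mathcal E^\circ:\langle a,y-v\rangle\ge0\ \ \forall y\in F\}.$$
*There are an ellipsoid $\mathcal E'\supset\mathcal E$ and a vector $c$ such that:*

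(a) $c+\mathcal E'^\circ\subset\Theta\subset2d\,\mathcal E'^\circ$;

(b) $\langle c,y-v\rangle\ge\|y-v\|_{\mathcal E'}\ge H/(2d)$ *for all $y\in F$;*

(c) *if $s>0$, $\|a\|_{\mathcal E}^*\le s$ and $\langle a,y-v\rangle\ge-sH$ on $F$, then $\|a\|^*_{\mathcal E'}\le4ds$.*

*Proof.* By separation, some $g\in\mathcal E^\circ$ satisfies $\langle g,y-v\rangle\ge H$ on $F$. Then $g/2$ is an interior point of $\Theta$. Take $c$ and $\mathcal D$ from Lemma 2 and put $\mathcal E'=\mathcal D^\circ$. From $c+\mathcal D\subset\mathcal E^\circ$ and symmetry we get $\mathcal D\subset\mathcal E^\circ$, that is, $\mathcal E'\supset\mathcal E$. Since $0\in\Theta$, part (a) holds.

The first inequality in (b) follows from $c+\mathcal D\subset\Theta$, and the second from $g\in2d\,\mathcal D$. In (c), both $(a+sg)/(2s)$ and $g/2$ belong to $\Theta\subset c+d\,\mathcal D$. Their difference $a/(2s)$ thus lies in $2d\,\mathcal D$. □

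## 2 Main Results

We begin with the geometric estimate behind the upper bound.

**Theorem 2.** *Let $d\ge2$, $\eta>0$ and $L\ge1$. For $1\le n\le N$, let $v_n\in\mathbb R^d$, $a_n,b_n\in B$ and $t_n\in[0,L^2)$. Assume that $a_n$ and $b_n$ span a parallelogram of area at least $1/4$, and that for $n<m$,*
$$|v_m-v_n|^2\le t_m-t_n,\qquad\langle a_n,v_m-v_n\rangle\ge1,\qquad\langle b_n,v_m-v_n\rangle\ge0.\tag{2.1}$$
*Then $N\le c(d,\eta)L^{q_d+\eta}$.*

*Proof.* Fix an integer $\nu>2/\eta$. Enlarging $L$ by a factor of at most $2^\nu$, we may assume that $L=K^\nu$ for an integer $K\ge2$. The sign $\lesssim$ hides a constant depending on $d$ and $\nu$. The sign $\lessapprox$ also hides a power of $\log_2L$, whose exponent depends only on $d$ and $\nu$.

For $0\le j\le\nu$ put $\rho_j=LK^{-j}$. A *window* of level $j$ is a set $\{n:i\rho_j^2\le t_n<(i+1)\rho_j^2\}$ with $i$ an integer. The points $v_n$ of such a window form a set of diameter at most $\rho_j$. Since $t_{n+1}-t_n\ge1$, a window of level $\nu$ has at most one element.

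**Step 1. A tree of cells.** We construct, for each level $j$, a family of *cells* $(S,H,\mathcal E)$. Their index sets $S$ partition $\{1,\dots,N\}$, each $S$ lies in one window of level $j$, and
$$H\gtrsim1,\qquad\|v_m-v_n\|_{\mathcal E}\le H,\qquad\|a_n\|_{\mathcal E}^*,\ \|b_n\|^*_{\mathcal E}\le(4d)^j\qquad(m,n\in S).\tag{2.2}$$
The only cell of level $0$ is $(\{1,\dots,N\},L,B)$.

Let $(S,H,\mathcal E)$ be a cell of level $j<\nu$. The windows of level $j+1$ divide $S$ into consecutive nonempty *blocks*. The last block becomes a child with the same $H$ and $\mathcal E$.

For $n$ in any other block, let $F_n$ be the convex hull of the points $v_m$ with $m$ in later blocks of $S$. By (2.1) and (2.2), the $\mathcal E$-distance from $v_n$ to $F_n$ lies in $[(4d)^{-j},H]$. Choose $H'\in\{H,H/2,H/4,\dots\}$ so that this distance lies in $[H',2H')$, and call $H'$ the *depth* of $n$. Only $\lesssim\log_2L$ depths occur.

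Apply Lemma 5 to $F_n$, $v_n$, $H'$ and $\mathcal E$, obtaining $\Theta_n$, $\mathcal E_n$ and $c_n$. We abbreviate the two norms of $\mathcal E_n$ to $\|\cdot\|_n$ and $\|\cdot\|_n^*$.

Put $\kappa=1/(48d^2)$. Among the indices of a given block and a given depth $H'$, pick an unassigned index $n$ and call it a *centre*. Let $S'$ consist of all unassigned indices $m$ of that block and depth with
$$\|v_m-v_n\|_n\le\kappa H'/2 .$$
Declare $(S',H',\mathcal E_n)$ a child, and repeat until all indices are assigned.

Only the last part of (2.2) needs checking for this child. Let $m\in S'$, and let $a$ be $(4d)^{-j}a_m$ or $(4d)^{-j}b_m$. On $F_n=F_m$ we have
$$\langle a,y-v_n\rangle\ge\langle a,v_m-v_n\rangle\ge-\kappa H'\|a\|_n^*/2 .$$
Lemma 5(c) gives $\|a\|_n^*\le\max\{4d,\,2d\kappa\|a\|_n^*\}$. Since $2d\kappa<1$, it follows that $\|a\|_n^*\le4d$.

Every child $(S',H',\mathcal E')$ satisfies
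$$H'\le H,\qquad H'\mathcal E'\subset4dH\mathcal E,\qquad\mathcal E\subset\mathcal E'\subset4d\Big(\mathcal E+\frac{\rho_j}{H'}B\Big).\tag{2.3}$$
For the last block this is clear. For the other children, apply Lemma 5(c) with $s=1$ to the vectors of $(H'/H)\mathcal E^\circ$ and to those of $\mathcal E^\circ\cap(H'/\rho_j)B$, and take polars.

**Step 2. An overlap estimate.** Fix a parent cell $(S,H,\mathcal E)$, a depth $H'$ and a symmetric positive definite matrix $Q$. For a centre $n$ of depth $H'$, put
$$Y_n=\{\xi-Qc:\ \|\xi-v_n\|_n\le\kappa H',\ \ \|c-c_n\|_n^*\le1/2\}.$$
We claim that a point belongs to $\lesssim1$ of the sets $Y_n$ from any one block, and to $\lesssim H/H'$ of them altogether.

Suppose that $\xi-Qc=\xi'-Qc'$, where $(\xi,c)$ and $(\xi',c')$ are admissible pairs for distinct centres $n$ and $m$. Assume that the block of $n$ is not later than that of $m$. By Lemma 5,
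$$c\in\Theta_n,\qquad\|c\|_n^*\le2d,\qquad\langle c,y-v_n\rangle\ge\tfrac12\|y-v_n\|_n\quad(y\in F_n).$$
Put $D=\langle c,v_m-v_n\rangle$. Since $F_m\subset F_n$, we have $\langle c,y-v_m\rangle\ge-D$ on $F_m$. Hence $H'\|c\|_m^*\le4d\max\{H',D\}$ by Lemma 5(c). Therefore
$$\langle c,\xi'-\xi\rangle\ge D-\kappa H'\big(\|c\|_m^*+\|c\|_n^*\big)\ge D-\frac{\max\{H',D\}}{8d}.\tag{2.4}$$

First, let $n$ and $m$ be in the same block. Some $y\in F_n$ satisfies $\|y-v_m\|_n\le\|y-v_m\|_{\mathcal E}<2H'$. Thus $D\ge\frac12\|v_m-v_n\|_n-3H'$. The right side of (2.4) increases with $D$, so
$$\langle c,\xi'-\xi\rangle\ge\tfrac14\|v_m-v_n\|_n-4H'.$$
Add the same inequality with $n$ and $m$ exchanged. The left sides sum to $-\langle c'-c,Q(c'-c)\rangle\le0$. We obtain
$$\|v_m-v_n\|_n+\|v_m-v_n\|_m\le32H'.$$
Consequently, every $a\in\Theta_n$ satisfies $\langle a,y-v_m\rangle\ge-64dH'$ on $F_m$. Parts (a) and (c) of Lemma 5 give $\mathcal E_n^\circ\subset256d^2\mathcal E_m^\circ$, and the same holds with $n$ and $m$ exchanged.

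Thus the centres in one block whose sets $Y_n$ contain a given point have uniformly equivalent norms. In these norms their mutual distances are $\lesssim H'$. By the choice of the centres, the distances are also $\gtrsim H'$. Comparing volumes shows that there are $\lesssim1$ such centres.

Next, let $m$ be in a later block. Then $v_m\in F_n$, so $D\ge H'/(4d)$, and (2.4) gives $\langle c,\xi'-\xi\rangle\ge H'/(8d)$. Since $\xi'-\xi=Q(c'-c)$,
$$\tfrac12\langle c',Qc'\rangle-\tfrac12\langle c,Qc\rangle=\tfrac12\langle c+c',\xi'-\xi\rangle\ge\langle c,\xi'-\xi\rangle\ge\frac{H'}{8d}.$$
By (2.2) and (2.3), the same difference is at most $\|\xi'-\xi\|_{\mathcal E}\le3H$. Hence only $\lesssim H/H'$ blocks can occur, and the claim follows.

**Step 3. Sums over children.** The sets $Y_n$ lie in one translate of $2H\mathcal E+Q\mathcal E^\circ$. Integrate the overlap estimate, use Lemma 4(b), sum over the depths, and add the child given by the last block. This yields
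$$\sum_{\text{children}}\frac{H'\det(H'P_{\mathcal E'}+Q)}{|\mathcal E'|}\lessapprox\frac{H\det(HP_{\mathcal E}+Q)}{|\mathcal E|},$$
uniformly in $Q$.

Take $Q=sI$, divide by $s^d$ and let $s\to\infty$. Then take $Q=s(I-ee^{\mathsf T})+s^{-1}ee^{\mathsf T}$ for a unit vector $e$, divide by $s^{d-1}$ and let $s\to\infty$. We obtain
$$\sum_{\text{children}}\frac{H'}{|\mathcal E'|}\lessapprox\frac H{|\mathcal E|},\qquad\sum_{\text{children}}\frac{H'^2P_{\mathcal E'}}{|\mathcal E'|}\lessapprox\frac{H^2P_{\mathcal E}}{|\mathcal E|}.\tag{2.5}$$
The second inequality is one of quadratic forms.

We also need a local estimate. Let $W$ be a window of some level $j'$ finer than that of the parent. Put $\rho=\rho_{j'}$ and
$$V(H,\mathcal E)=\operatorname{vol}\big((H\mathcal E\cap\rho B)+\rho\mathcal E^\circ\big).$$
Then
$$\sum_{\text{children meeting }W}V(H',\mathcal E')\lessapprox V(H,\mathcal E).\tag{2.6}$$
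Indeed, these children belong to one block. If it is the last block, there is nothing to prove. Otherwise take $Q=\rho I$, and for the child with centre $n$ choose $m\in S'\cap W$. The set
$$v_m-\rho c_n+\big(\tfrac\kappa2H'\mathcal E_n\cap\rho B\big)+\tfrac\rho2\mathcal E_n^\circ$$
is contained in $Y_n$ and has volume $\gtrsim V(H',\mathcal E_n)$. All these sets lie in $v_{m_0}+2(H\mathcal E\cap\rho B)+\rho\mathcal E^\circ$, where $m_0\in S\cap W$ is fixed. For each depth their overlap is bounded by Step 2, which proves (2.6).

Since there are only $\nu$ generations, (2.5) and (2.6) can be iterated.

**Step 4. Inequalities between the semi-axes.** Each index determines a chain of cells with parameters $H_j,\mathcal E_j$, $0\le j\le\nu$, and the last cell contains only that index. By (2.2) and (2.3), all the numbers $H_j$ and $w_i(\mathcal E_j)$ are $\gtrsim1$ and $\lesssim L$. So there is a set $G$ of indices, with $N\lessapprox\#G$, on which each of these numbers varies by a factor of at most $2$.

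Fix the chain of one index $n\in G$ and write $w_i=w_i(\mathcal E_\nu)$. Every unit vector in the span of $a_n$ and $b_n$ is a combination of them with coefficients of modulus at most $4$. Hence (2.2) and the minimax formula give the first estimate below. The second follows by iterating the first inequality of (2.5) from the root:
$$w_1\le w_2\lesssim1,\qquad N\lessapprox L\,w_1\cdots w_d.\tag{2.7}$$

We now show that, for $3\le l\le d$,
$$w_l^2\lessapprox\frac{K^2L^2}N\prod_{i<l}w_i,\qquad w_{l-1}w_l\lessapprox\frac{K^2L^2}N\prod_{i<l-1}w_i.\tag{2.8}$$
Put $s_j=\rho_j/H_j$. Then $s_0=1$, $s_\nu\lesssim1$ and $s_j\le Ks_{j+1}$. By (2.3) and Lemma 4(a), with $c_0=\nu(4d)^\nu$,
$$w_i\le c_0\Big(w_i(\mathcal E_j)+K\max_{j'>j}s_{j'}\Big),\tag{2.9}$$
where an empty maximum is $0$.

Let $j$ be the largest level with $s_j\ge w_l/(2c_0K)$. Such a level exists: if no positive level qualifies, then (2.9) gives $w_l\le2c_0$, so level $0$ qualifies. Write $w_i'=w_i(\mathcal E_j)\le w_i$. The maximality of $j$ and (2.9) imply
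$$w_l/K\lesssim s_j\lesssim w_l,\qquad w_i\lesssim w_i'\quad(i\ge l).\tag{2.10}$$

There are at most $L^2/\rho_j^2$ nonempty windows of level $j$. Fix one of them and iterate (2.6), starting from $V(L,B)\lesssim\rho_j^d$. By Lemma 4(c), the number of level $j$ cells in this window that meet $G$ is
$$\lessapprox\prod_{i=1}^d\min\{\max(1,s_j/w_i'),\ w_i'\}.$$
In view of (2.10), this number is $\lessapprox$ each of
$$\prod_{i<l}w_i'\qquad\text{and}\qquad\frac{w_l}{w'_{l-1}}\prod_{i<l-1}w_i'.\tag{2.11}$$

Now fix one such cell, with ellipsoid $\mathcal E$, and iterate (2.5) from it down to level $\nu$. In the second inequality take the trace against $P_{\mathcal E}^{-1}$. For any ellipsoid $\mathcal F$ we have $P_{\mathcal F}\le\operatorname{tr}(P_{\mathcal E}^{-1}P_{\mathcal F})P_{\mathcal E}$, and therefore
$$\operatorname{tr}(P_{\mathcal E}^{-1}P_{\mathcal F})\ge\big(w_{l-1}(\mathcal F)/w_{l-1}(\mathcal E)\big)^2 .$$
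Using $H_\nu\gtrsim1$ and (2.10), we find that the number of indices of $G$ in the cell is $\lessapprox$ each of
$$H_j\prod_{i<l}\frac{w_i}{w_i'}\qquad\text{and}\qquad H_j^2\Big(\frac{w'_{l-1}}{w_{l-1}}\Big)^2\prod_{i<l}\frac{w_i}{w_i'}.\tag{2.12}$$

Multiply the number of windows by the first bounds in (2.11) and (2.12), and then by the second bounds. This gives
$$N\lessapprox\frac{L^2}{s_j^2H_j}\prod_{i<l}w_i,\qquad N\lessapprox\frac{L^2}{s_j^2}\,\frac{w_l}{w_{l-1}}\prod_{i<l-1}w_i .$$
Since $H_j\gtrsim1$ and $s_j\gtrsim w_l/K$, we arrive at (2.8).

**Step 5. Conclusion.** Choose $Z\lessapprox K^2$ large enough to absorb the factor $K^2$ in (2.8) and the hidden factors in (2.7) and (2.8). Put
$$U_l=\frac{ZL^2}{N}\,w_1\cdots w_l .$$
Then (2.8) and (2.7) become
$$U_l\le U_{l-1}^{3/2},\qquad U_l\le U_{l-2}^2,\qquad L\le U_d,\qquad U_2\lesssim ZL^2/N.$$
Use the second inequality repeatedly, and the first once if $d$ is odd. We get $L\le U_2^{\gamma_d}$, and hence
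$$N\lessapprox K^2L^{2-1/\gamma_d}=L^{q_d+2/\nu}.$$
Since $2/\nu<\eta$, the theorem follows. □

**Theorem 3.** *Let $E$ be a smooth, 2-uniformly convex space of finite dimension $d\ge2$, and let $\eta>0$. Let $C_1\supset C_2\supset\cdots$ be closed convex sets containing a point $p$, and let $x_n=\Pi_{C_n}x_0$. If $\phi(p,x_0)\le R^2$ and $0<\varepsilon\le R$, then*
$$\#\{n\ge1:\operatorname{dist}(x_n,C_{n+1})\ge\varepsilon\}\le c(E,\eta)\,(R/\varepsilon)^{q_d+\eta}.$$

*Proof.* By Lemma 1 we can identify $E$ with $\mathbb R^d$ so that $\phi(x,y)\ge|x-y|^2$. As all norms are equivalent, we may use the Euclidean distance in the statement.

Put $t_n=\phi(x_n,x_0)\le R^2$ and $g_n=Jx_n-Jx_0$. For $n<m$,
$$t_m-t_n=\phi(x_m,x_n)+2\langle x_m-x_n,g_n\rangle .$$
By Lemma 1 it follows that
$$|x_m-x_n|^2\le t_m-t_n,\qquad0\le\langle x_m-x_n,g_n\rangle\le\tfrac12(t_m-t_n).\tag{2.13}$$
Moreover,
$$t_n\le\phi(x_n,x_0)+\phi(x_0,x_n)=2\langle x_n-x_0,g_n\rangle\le2\sqrt{t_n}\,|g_n|.$$

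From now on consider only the indices being counted. For each of them, separation gives a unit vector $h_n$ with $\langle x_m-x_n,h_n\rangle\ge\varepsilon$ for all $m>n$. In particular, all but the first of them have $t_n\ge\varepsilon^2$.

Divide these indices into classes according to two things: the number $R'=2^{-i}R\ge\varepsilon$ with $R'^2/4<t_n\le R'^2$, and the position of a coordinate of $g_n$ of largest modulus. It suffices to show that each class has $O((R'/\varepsilon)^{q_d+\eta})$ members, since these bounds form a geometric series.

Fix a class, and suppose that the last coordinate is the largest. Write $h_n=(h_n',0)+\sigma_ng_n$. Since $|g_n|\ge R'/4$, we have
$$|\sigma_n|\le4\sqrt d/R',\qquad|h_n'|\le2\sqrt d .$$
Let $\bar x_n$ consist of the first $d-1$ coordinates of $x_n/R'$. Put $\bar t_n=t_n/R'^2$, $\bar a_n=h_n'/(2\sqrt d)$ and $\delta=\varepsilon/(2\sqrt d\,R')$. Then $\bar t_n\in[0,1]$ and $|\bar a_n|\le1$. For $n<m$ in the class, (2.13) gives
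$$|\bar x_m-\bar x_n|^2\le\bar t_m-\bar t_n,\qquad\langle\bar a_n,\bar x_m-\bar x_n\rangle+\bar t_m-\bar t_n\ge\delta.\tag{2.14}$$

If $|\bar a_n|\le\sqrt\delta$, then (2.14) forces $\bar t_m-\bar t_n\ge\delta/4$. There are at most $1+4/\delta$ such indices.

Group the other indices by the number $\theta=2^{-i}>\sqrt\delta$ with $\theta/2<|\bar a_n|\le\theta$. For each $\theta$, divide $[0,1]$ into $\theta^{-2}$ intervals of length $\theta^2$. On one such interval, translate $\bar t_n$ and divide it by $\theta^2$, and divide $\bar x_n$ and $\bar a_n$ by $\theta$. Then (2.14) holds with $\delta'=\delta/\theta^2<1$ in place of $\delta$, with $\bar t_n\in[0,1]$ and $1/2<|\bar a_n|\le1$.

Theorem 2 now applies to
$$v_n=\frac2{\delta'}(\bar x_n,\bar t_n),\qquad a_n=\tfrac12(\bar a_n,1),\qquad b_n=(0,1),$$
with times $8\bar t_n/\delta'^2$ and $L=3/\delta'$. The number of remaining indices is therefore at most a constant times
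$$\sum_\theta\theta^{-2}(\theta^2/\delta)^{q_d+\eta}=O(\delta^{-q_d-\eta}),$$
because $q_d+\eta>1$. □

The next theorem shows that algorithm (1.1) attains this exponent.

**Theorem 4.** *Let $d\ge2$. For every sufficiently small $\varepsilon>0$ there are a 1-inverse-strongly monotone gradient $A$ of a convex function on the Euclidean space $\mathbb R^d$ and a $C^\infty$ quasi-nonexpansive mapping $T$ with the following property. For*
$$C=\mathbb R^d,\quad f=0,\quad x_0=0,\quad\lambda_n=\tfrac12,\quad r_n=1,$$
*the hypotheses of Theorem 1 hold, $\Omega$ consists of one unit vector, and*
$$e_n\ge\varepsilon\qquad\text{for all }n\le c(d)\Big(\varepsilon\sqrt{\log(1/\varepsilon)}\Big)^{-q_d},$$
*where $c(d)>0$.*

*Proof.* In this proof, hidden constants depend only on $d$. We construct an example with residuals $\gtrsim1$ and rescale it at the end.

**Step 1. An ordered set of points.** Write $d=2k+2$ or $d=2k+3$, and put $k'=k$ or $k'=k+1$, respectively. Let $\mu\ge2$ be a power of two, and set
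$$\mu_i=\mu^{2^i},\qquad M=\mu_k,\qquad X=\mu_{k'}.$$
A *label* is a pair $(b,\zeta)$ with $b\in\{0,\dots,M^2-1\}$ and $\zeta\in\{0,\dots,X/\mu-1\}^2$. Since $MX=\mu^{2\gamma_d}$, the number of labels is
$$N=(MX/\mu)^2=(MX)^{q_d}.$$
Number the labels from $1$ to $N$, first by $b$ and then by the integer obtained by interlacing the binary digits of the two coordinates of $\zeta$. For fixed $b$, each dyadic square is an interval in this order. Of two different dyadic squares of the same size, the later one has a larger position in at least one coordinate.

Expand $\zeta$ uniquely as
$$\zeta=\sum_{i<k'}(\mu_i/\mu)\,\xi_i,\qquad\xi_i\in\{0,\dots,\mu_i-1\}^2 .$$
Define $\sigma\in\mathbb Z^{d-2}$ and $\ell\in\mathbb Z$ by
$$
\begin{aligned}
&\sigma=(\xi_0,\dots,\xi_{k-1}),&&\ell=b&&(d\text{ even}),\\
&\sigma=(\xi_0,\dots,\xi_{k-1},\ \xi_{k,1}-\xi_{k,2}),&&\ell=2Mb+\xi_{k,1}+\xi_{k,2}&&(d\text{ odd}).
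\end{aligned}
$$
Let $\omega_j=\mu_i$ when the coordinate $\sigma_j$ comes from $\xi_i$, so that $|\sigma_j|\le\omega_j$. To the label we assign the point
$$v=\big(\omega_1\sigma_1,\dots,\omega_{d-2}\sigma_{d-2},\ |\sigma|^2+\ell\big)\in\mathbb R^{d-1}.$$
This defines $v_1=0,v_2,\dots,v_N$.

Let $\chi(s)=s^2$ for $|s|\le1$ and $\chi(s)=2|s|-1$ otherwise. The function
$$G(s)=\sum_{j\le d-2}\omega_j^2\,\chi(s_j/\omega_j^2)-s_{d-1}$$
is convex on $\mathbb R^{d-1}$ and vanishes at $0$. Its gradient is 1-Lipschitz and satisfies $1\le|\nabla G|\le2\sqrt d$.

For $n<m$, let $\Delta$ denote the change from label $n$ to label $m$. Direct computation gives the equality in
$$-\langle\nabla G(v_n),v_m-v_n\rangle=\Delta\ell+|\Delta\sigma|^2\ge1.\tag{2.15}$$
The inequality is clear for even $d$. For odd $d$, integrality gives
$$\Delta\ell+(\Delta\sigma_{d-2})^2\ge\Delta\ell+|\Delta\sigma_{d-2}|=2\max_{i=1,2}\,(M\Delta b+\Delta\xi_{k,i}).$$
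By the choice of the order, this is at least $2$ unless $b$ and $\xi_k$ are both unchanged. In that case $\Delta\ell=0$ and another coordinate of $\sigma$ changes. So (2.15) holds in all cases.

**Step 2. A time parameter.** For two labels with the same $b$, let $D(n,m)$ be the side of the smallest dyadic square containing both values of $\zeta$. For labels with different $b$, put $D(n,m)=X/\mu$.

In the first case $\mu_i\|\Delta\xi_i\|_\infty\le\mu D(n,m)$ for every $i$, and hence
$$|v_m-v_n|\lesssim\mu D(n,m).$$
Also, some consecutive pair between $n$ and $m$ has the same value of $D$.

In the second case $|v_m-v_n|\lesssim X+(X/M)\Delta b$. Since $1\le\Delta b\le M^2$, this gives
$$|v_m-v_n|^2\lesssim X^2\Delta b .$$
Here $b$ changes at exactly $\Delta b$ consecutive pairs between $n$ and $m$.

Put $t_1=0$ and $t_{n+1}-t_n=c\,\mu^2D(n,n+1)^2$, where $c=c(d)\ge1$ is large. Both cases then give
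$$|v_m-v_n|^2\le t_m-t_n\qquad(n<m).\tag{2.16}$$
For each power of two $D\le X/\mu$, at most $4N/D^2$ consecutive pairs have $D(n,n+1)=D$. Hence $\tau=t_N$ satisfies
$$1\le\tau\lesssim\mu^2N\log X=(MX)^2\log X.\tag{2.17}$$

**Step 3. Lifting to $\mathbb R^d$.** Obtain $\bar v_n$ by subtracting $3\sqrt{d\tau}$ from the last coordinate of $v_n$. This does not change $\nabla G$. Since $|v_n|\le\sqrt\tau$, we have, for all $n$ and $m$,
$$G(\bar v_n)\ge1,\qquad\langle\nabla G(\bar v_n),\bar v_m\rangle\ge0,\qquad|\bar v_n|\le U:=4\sqrt{d\tau}.\tag{2.18}$$
Define points of $\mathbb R^d$ by
$$p_0=0,\qquad p_n=(\bar v_n,h_n),\quad h_n=\big(9U^2+2t_n-|\bar v_n|^2\big)^{1/2},\qquad p=(0,6U).$$
Then $h_n\ge2U$. For $1\le n<m$, (2.16) gives
$$|h_m-h_n|\le\frac{2(t_m-t_n)+2U|v_m-v_n|}{4U}\le\sqrt{t_m-t_n}.$$
It follows that
$$|p_m-p_n|^2\le2(t_m-t_n)=|p_m|^2-|p_n|^2 .$$
Thus the half-space
$$Q_n=\{x:\langle x-p_n,p_n\rangle\ge0\}$$
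contains $p_m$ for all $m\ge n$. It contains $p$ in its interior, because $\langle p,p_n\rangle\ge12U^2>|p_n|^2$.

**Step 4. The operators.** Let $\psi$ be a convex function on $\mathbb R$ with $\psi'(s)=\min\{1,\max\{0,s\}\}$. Regard $G$ as a function on $\mathbb R^d$ that does not depend on the last coordinate, and put
$$A=\frac1{5d}\nabla(\psi\circ G).$$
The function $\psi\circ G$ is convex, and its gradient is $(4d+1)$-Lipschitz. By Lemma 3, $A$ is 1-inverse-strongly monotone. We have $Ap=Ap_0=0$, and $Ap_n=\nabla G(p_n)/(5d)$ for $n\ge1$.

For $0\le n<N$ put $\hat y_n=p_n-\frac12Ap_n$. These points are distinct, since $I-\frac12A$ is injective. By (2.18) and $|p_n|<|p_{n+1}|$,
$$\langle\hat y_n,p_{n+1}\rangle\le\langle p_n,p_{n+1}\rangle<|p_{n+1}|^2,$$
so $\hat y_n\notin Q_{n+1}$. Let $\hat z_n$ be the mirror image of $\hat y_n$ in the boundary of $Q_{n+1}$. Then
$$Q_{n+1}=\{x:|x-\hat z_n|\le|x-\hat y_n|\},\qquad|\hat z_n-p|<|\hat y_n-p|.$$

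Choose disjoint balls about the points $\hat y_n$, so small that $|\hat z_n-p|<|x-p|$ on the $n$th ball. Choose $C^\infty$ functions $\beta_n:\mathbb R^d\to[0,1]$ supported in these balls with $\beta_n(\hat y_n)=1$, and define
$$Tx=p+\sum_{n<N}\beta_n(x)(\hat z_n-p).$$
Then $Tp=p$, and $|Tx-p|<|x-p|$ for $x\ne p$. So $T$ is smooth and quasi-nonexpansive, and $\Omega=\{p\}$. The condition $|Ax|\le|Ax-Ap'|$ holds for all $p'\in VI(\mathbb R^d,A)$, since $Ap'=0$.

**Step 5. The iterates.** We show by induction that, for $0\le n\le N$,
$$x_{n+1}=p_n,\qquad p_n,\dots,p_N\in C_{n+1}.$$
This is clear for $n=0$. If it holds for some $n<N$, then $y_{n+1}=\hat y_n$ and $u_{n+1}=z_{n+1}=\hat z_n$. Hence
$$C_{n+2}=C_{n+1}\cap Q_{n+1}\cap\{x:|x-\hat y_n|\le|x-p_n|\}.$$
For $n=0$ the last set is $\mathbb R^d$. For $n\ge1$ it is given by
$$-\langle\nabla G(p_n),x-p_n\rangle\ge\frac{|\nabla G(p_n)|^2}{20d}.$$
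The right side is at most $1/5$, so (2.15) shows that all later $p_m$ satisfy this inequality. Thus $p_{n+1},\dots,p_N\in C_{n+2}\subset Q_{n+1}$. Since $p_{n+1}$ is the point of $Q_{n+1}$ nearest to $0$, we get $x_{n+2}=p_{n+1}$.

Consequently $e_1=2|p_1|\ge1$, and $e_{n+1}\ge\frac12|Ap_n|\ge1/(10d)$ for $1\le n\le N$.

Finally, put $R=|p|$ and replace $A$ and $T$ by $R^{-1}A(R\,\cdot)$ and $R^{-1}T(R\,\cdot)$. All hypotheses are preserved, and the iterates are divided by $R$. By (2.17), the first $N=(MX)^{q_d}$ residuals are at least
$$\frac{c'(d)}{MX\sqrt{\log(MX)}}$$
for some $c'(d)>0$. Take the largest power of two $\mu$ for which this quantity is at least $\varepsilon$. Doubling $\mu$ multiplies $MX$ by a constant depending only on $d$. Therefore $MX\gtrsim(\varepsilon\sqrt{\log(1/\varepsilon)})^{-1}$, which proves the theorem. □

*Remark 1.* (a) The example uses the presence of several inequalities in each step of (1.1). The inequality coming from $A$ makes a deep cut, and the one coming from $T$ determines the next iterate.

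(b) Theorem 3 also applies to schemes with one inequality per step, such as those of [5, 14]. We do not claim that $q_d$ is optimal for them, or for (1.1) with a nonexpansive $T$.

Combining the two bounds, we obtain the announced exponent.

**Corollary 1.** *Let $d\ge2$ and $\eta>0$. For all sufficiently small $\varepsilon>0$,*
$$c(d)\Big(\varepsilon\sqrt{\log(1/\varepsilon)}\Big)^{-q_d}\le N_d(\varepsilon)\le c(d,\eta)\,\varepsilon^{-q_d-\eta}.$$
*In particular, $\log N_d(\varepsilon)/\log(1/\varepsilon)\to q_d$. The upper bound holds even for the total number of indices with $e_n\ge\varepsilon$.*

*Proof.* If $v\in C_{n+1}$, then $x_n,y_n,z_n,u_n$ all lie within $|v-x_n|$ of $v$. Hence
$$e_n\le2\operatorname{dist}(x_n,C_{n+1}).\tag{2.19}$$
Now apply Theorems 3 and 4. □

Theorem 3 also weakens the parameter conditions of Theorem 1 in finite dimensions.

**Corollary 2.** *Let $E$ be the Euclidean space $\mathbb R^d$, $d\ge2$, and let $s>q_d$. In Theorem 1, replace the conditions on the parameters by*
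$$0<\lambda_n\le\alpha/2,\qquad r_n>0,\qquad\sum_n\lambda_n^s=\sum_nr_n^s=\infty .$$
*Then $\sum_ne_n^s<\infty$ and $x_n\to P_\Omega x_0$.*

*Proof.* The proof in [13] that the sets $C_n$ are closed, convex and contain $\Omega$ uses no positive lower bound on $\lambda_n$ or $r_n$. Apply Theorem 3 with $\eta<s-q_d$ and sum over dyadic values of $\varepsilon$. By (2.19), this gives $\sum e_n^s<\infty$.

By (2.13), $x_n$ converges to some $\bar x\in C$. Since $e_n\to0$, the sequences $y_n,z_n,u_n$ have the same limit. The closedness of $T$ gives $\bar x\in F(T)$.

The divergence of the two series implies that $e_n/\lambda_n\to0$ along one subsequence and $e_n/r_n\to0$ along another. For $y\in C$ we have
$$\langle y-y_n,Ax_n\rangle\ge-|y-y_n|\,\frac{e_n}{\lambda_n},\qquad f(y,u_n)\le|y-u_n|\,\frac{e_n}{r_n}.$$
Passing to the limit along these subsequences, we get $\bar x\in VI(C,A)$ and $f(y,\bar x)\le0$ for all $y\in C$.

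For $y_t=ty+(1-t)\bar x$ with $0<t<1$, convexity gives $0=f(y_t,y_t)\le tf(y_t,y)$. Letting $t\downarrow0$ shows that $\bar x\in EP(f)$. Thus $\bar x\in\Omega$. Since $|\bar x-x_0|\le\operatorname{dist}(x_0,\Omega)$, we conclude that $\bar x=P_\Omega x_0$. □
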